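\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Weighting of Multi-View Data with Infinite Dimensional Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When three full rank views are generated from a low dimensional hidden state, unlabeled data determine how noisy each view is, and hence how the views should be weighted. For curves, signals and images the hidden state is often infinite dimensional. We ask when the weighting is still determined, and give a necessary and sufficient condition for linear Gaussian models with three or more full rank views. The hidden space splits canonically into two parts. The signal from the first part is recovered by repeated Canonical Correlation Analysis (CCA). On the second part, every weighting allowed by positivity is a limit of optimal weightings of full rank models with exactly the same distribution. In a family of time-frequency views the condition becomes a sharp threshold given by the uncertainty principle. The number of rounds of CCA that are needed can be any countable ordinal. Finally, even among models that need only one round, no estimator of the optimal weighting is consistent.
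\end{abstract}

\section{Introduction}
Many data sets consist of several views which are independent given a hidden state. If the hidden state has dimension $k$, CCA between two views reduces each of them to $k$ features without harming linear prediction \cite{fkz}. Two views cannot reveal which of them is noisier. Lu and Foster \cite{lf} showed that a third view settles this. They run CCA between one view and the other two, keep the directions with \emph{zero} canonical correlation, and observe that these directions are pure noise. There are enough of them to determine the optimal weighting.

The existence of these directions comes from counting dimensions. On the other hand, the assumptions of \cite{lf} make sense when the hidden state lives in a Hilbert space, where full rank means that no hidden direction is invisible to any view. So it is natural to ask what the low dimension in their title is needed for. For which models does a third view determine the weighting? The following case shows that there is something to decide.

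\begin{example}\label{ex:window}
A stationary Gaussian process with squared exponential covariance is observed in white noise on three disjoint intervals, which are the three views. Its paths are analytic, so the signal on any one interval determines the whole path and every view has full rank. Choose one feature from each view. We will see that each of the six rankings of their noise levels occurs in some full rank model with exactly the same distribution of the data.
\end{example}

Our main result, Theorem \ref{thm:main}, answers the question for every model. Each view spans a dense subspace of the hidden space. With three views, the weighting is undetermined exactly when some nonzero orthogonal projection maps these three subspaces to subspaces with pairwise trivial intersections. The theorem also computes the closure of the set of weightings that are compatible with the data. An iterated form of the algorithm of \cite{lf} recovers the weighting whenever it is determined. We then show that no countable ordinal bounds the number of iterations (Theorem \ref{thm:rounds}), and that being determined does not make the weighting learnable from samples (Theorem \ref{thm:learn}).

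The closest earlier results assume a finite dimensional hidden state. Besides \cite{lf}, they include the row deletion condition of Anderson and Rubin \cite{ar} and the identifiability results for multi-channel factor analysis in \cite{stanton}. Song et al.\ \cite{song} allow infinite dimensional views of a hidden state with finitely many values. Descary and Panaretos \cite{dp} separate a covariance kernel into a banded part and a finite rank part with analytic eigenfunctions. Injectivity is also the usual substitute for full rank in nonparametric measurement error models \cite{hs}, which we do not treat here, and the zero correlation directions are linear analogues of solutions to the proxy equation of \cite{miao}. We know of no earlier necessary and sufficient condition for our problem.

Several ideas are borrowed from other areas. That dense operator ranges can intersect trivially goes back to von Neumann, see \cite{fw}. Our splitting of the hidden space is analogous to the decomposition of a quadratic form into regular and singular parts \cite{ando,simon}. Combining weakly small perturbations with Baire's theorem is a standard method for differential inclusions \cite{dm}. Topological obstructions to consistent inference appear in \cite{lcs,dembo}.

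Section 2 sets up the model and reviews the low dimensional case. Section 3 proves the main theorem and gives the algorithm. Section 4 works out examples, which include the proofs of Theorems \ref{thm:rounds} and \ref{thm:learn}. Section 5 sums up.

\section{Preliminary}
\subsection{Model Set Up}
All Hilbert spaces are real and separable, and all operators are bounded. There are $n\ge3$ views with feature spaces $V_1,\dots,V_n$, and $V=V_1\oplus\dots\oplus V_n$. For $x\in V$ we write $x_i$ for its component in $V_i$, regarded also as a vector of $V$, and $x_{-i}=x-x_i$. The blocks of an operator $A$ on $V$ are $A_{ij}:V_j\to V_i$.

Each $x\in V$ names a feature $X(x)$, which is $x^TX$ in finite dimensions. The hidden state is a centered Gaussian family $H(h)$ with $\mathbb{E}[H(h)H(g)]=\ip hg$, indexed by a Hilbert space $\HH$. We write $Z(x)=X(x)-\mathbb{E}[X(x)|H]$ for the noise.

\begin{assumption}
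(Conditional Independence) The noise is a centered Gaussian family independent of $H$. Its covariance operator $\Psi$ is block diagonal, and $\Psi\succeq cI$ for some $c>0$.
\end{assumption}

\begin{assumption}
(Linearity) $\mathbb{E}[X(x)|H]=H(M^*x)$ for an operator $M=(M_1;\dots;M_n):\HH\to V$.
\end{assumption}

\begin{assumption}
(Full Rank) Every $M_i:\HH\to V_i$ is injective. Equivalently, every $R_i:=M^*V_i$ is dense in $\HH$.
\end{assumption}

A \emph{model} is a pair $(M,\Psi)$ satisfying these assumptions. Its \emph{signal covariance} is $L=MM^*$, and the covariance of the data is
\[
\Sigma=L+\Psi .
\]
Two models give the same distribution of unlabeled data exactly when they have the same $\Sigma$. They may have different hidden spaces and different constants $c$. The off-diagonal blocks $L_{ij}=\Sigma_{ij}$ are known from the data, and the diagonal blocks of $L$ are the unknowns.

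Let $Y$ be a square integrable response that is independent of the views given $H$, with $\mathbb{E}[Y|H]=H(h)$. Its covariance with $X(w)$ is $\ip w{Mh}$. So its optimal linear predictor is $X(w_*)$ with $w_*=\Sigma^{-1}Mh$, and the excess square loss of $X(w)$ is $\ip{w-w_*}{\Sigma(w-w_*)}$. The vectors $h=M^*x$ are dense in $\HH$, and for them $w_*=\Sigma^{-1}Lx$. We therefore call $\Sigma^{-1}L$ the \emph{optimal weighting}. We say that it is \emph{determined} if all models with covariance $\Sigma$ have the same $L$.

\subsection{Weighting with a Low Dimensional Hidden State}
We recall the argument of \cite{lf} in a form that can be reused. Call $z\in V$ a \emph{null direction} if, for some $i$,
\[
z_i=0\qquad\text{and}\qquad\sum_{l\ne i}L_{il}z_l=0 .
\]
These are the directions of zero correlation in the CCA between view $i$ and the other views. They depend only on the off-diagonal blocks.

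\begin{lemma}\label{lem:null}
A vector $z$ is a null direction if and only if it has a zero component and $M^*z=0$. In that case, for every $j$,
\begin{equation}\label{eq:null}
Lz_j=\sum_{l\ne j}\big(L_{lj}z_j-L_{jl}z_l\big).
\end{equation}
\end{lemma}
\begin{proof}
If $z_i=0$, then $\sum_{l\ne i}L_{il}z_l=M_iM^*z$, and $M_i$ is injective. This proves the first claim. The $j$th component of $Lz=0$ reads $L_{jj}z_j=-\sum_{l\ne j}L_{jl}z_l$, which gives \eqref{eq:null}.
\end{proof}

If $\HH$ is finite dimensional, then every $R_i$ equals $\HH$. Given $x\in V_j$ and $l\ne j$, there is $y\in V_l$ with $M^*y=M^*x$. Since $n\ge3$, the vector $x-y$ is a null direction, and \eqref{eq:null} gives $Lx$. So the weighting is determined. The range of $\Sigma^{-1}L$ is the optimal $k$ dimensional feature space of \cite{lf}, and $\ker L$ is the space of noise directions that they discard.

\begin{remark}
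In infinite dimensions there are still $y_m\in V_l$ with $M^*y_m\to M^*x$. But the sequence $y_m$ may be unbounded, and it need not have this property in a second model with the same $\Sigma$.
\end{remark}

\section{Optimal Weighting via Three or More Views}
The obstruction to finding the weighting is a part of the hidden space on which the null directions give no information, even after the rest of the signal has been removed.

\begin{definition}
A closed subspace $\KK\subseteq\HH$ is \emph{singular} if, whenever $z\in V$ has a zero component and $M^*z\perp\KK$, we have $M^*z_j\perp\KK$ for every $j$.
\end{definition}

If $P$ is the orthogonal projection onto $\KK$, this says that any $n-1$ of the subspaces $PR_1,\dots,PR_n$ are linearly independent. For three views it says
\[
PR_1\cap PR_2=PR_1\cap PR_3=PR_2\cap PR_3=\{0\}.
\]
A vector is orthogonal to the closed span of a family of subspaces exactly when it is orthogonal to each of them. Hence the closed span of all singular subspaces is singular. From now on $\KK$ is this \emph{largest singular subspace} and $P$ is the projection onto it. Put
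\[
L_{\rm reg}=M(I-P)M^*,\qquad W_i=\overline{M_i\KK},\qquad W=W_1\oplus\dots\oplus W_n,
\]
and let $\Pi$ be the projection of $V$ onto $W$. It is block diagonal. Finally, let
\[
\CC=\big\{L+D:\ D=D^*=\Pi D\Pi\text{ is block diagonal},\ \ L_{\rm reg}\preceq L+D\preceq\Sigma\big\}.
\]
We use the weak operator topology, in which $A_m\to A$ means $\ip x{A_my}\to\ip x{Ay}$ for all $x,y$. In this topology $\CC$ is compact and metrizable, since it is closed and norm bounded.

\begin{theorem}\label{thm:main}
For every model, the closure of the set of signal covariances of all models with the same $\Sigma$ is $\CC$. In particular, the optimal weighting is determined if and only if $\KK=\{0\}$.
\end{theorem}

We first show that a competing model must lie in $\CC$. The idea is to match as much of the two hidden spaces as possible, and to show that what is left over is singular.

\begin{lemma}\label{lem:contain}
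If $(M',\Psi')$ is a model with covariance $\Sigma$, then $L'=M'M'^*\in\CC$.
\end{lemma}
\begin{proof}
The difference $D=L'-L=\Psi-\Psi'$ is block diagonal, and $L'\preceq\Sigma$. Let $\HH'$ be the hidden space of the second model. Let $G$ be the closure of $\{(M^*x,M'^*x):x\in V\}$ in $\HH\oplus\HH'$, and put
\[
G_0=\{(h,h')\in G:\ Mh=M'h'\}.
\]
If $(h,h')\in G_0$, then $\ip h{M^*x}=\ip{h'}{M'^*x}$ for all $x$. Passing to limits gives $\ip hg=\ip{h'}{g'}$ for all $(g,g')\in G$, and in particular $\|h\|=\|h'\|$. So the closed subspace $G_0$ is the graph of a linear isometry $U$ from a closed subspace $J\subseteq\HH$ into $\HH'$, and $M'U=M$ on $J$. Writing $P_F$ for the projection onto $F$, we obtain
\begin{equation}\label{eq:match}
MP_FM^*=M'P_{UF}M'^*\qquad\text{for every closed subspace }F\subseteq J .
\end{equation}

We claim that $J^\perp$ is singular. Let $Q$ and $Q'$ project onto $J^\perp$ and $(UJ)^\perp$. By \eqref{eq:match},
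\[
M'Q'M'^*=MQM^*+D .
\]
Suppose $z_i=0$ and $QM^*z=0$. Then $M'Q'M'^*z=Dz$, and the $i$th component of this vector is zero. Since $M'_i$ is injective, $Q'M'^*z=0$, and so $Dz=0$. As $D$ is block diagonal, $Dz_j=0$ for every $j$. This says that $(M^*z_j,M'^*z_j)\in G_0$. Hence $M^*z_j\in J$, which proves the claim.

It follows that $J^\perp\subseteq\KK$, so \eqref{eq:match} applies to $F=\KK^\perp$. If $P'$ projects onto $(U\KK^\perp)^\perp$, we get
\[
L'-L_{\rm reg}=M'P'M'^*=MPM^*+D .
\]
In particular $L'\succeq L_{\rm reg}$. Now let $y\in V_j$ be orthogonal to $W_j$. Then $PM^*y=0$, so $M'P'M'^*y=Dy\in V_j$. Taking a component $i\ne j$ and using the injectivity of $M_i'$ gives $P'M'^*y=0$, and hence $Dy=0$. Thus $D(I-\Pi)=0$, and $D=\Pi D\Pi$ because $D$ is self-adjoint.
\end{proof}

For the converse we must build full rank models without changing $\Sigma$. Full rank means that the signal in any feature can be approximated by the signal in a feature of any given view $i$. We will arrange one such approximation at a time, by moving a rank one piece of view $i$ from the signal to the noise. The next lemma supplies the features for this. Write $W_{-i}=\bigoplus_{j\ne i}W_j$.

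\begin{lemma}\label{lem:free}
Suppose $\KK\ne\{0\}$. Fix $i$ and define $S:V_i\to\KK^\perp\oplus W_{-i}$ by
\[
Sy=\big((I-P)M^*y,\ (MPM^*y)_{-i}\big).
\]
(a) $S$ has dense range.\\
(b) For every finite dimensional $F\subseteq V_i$, the norm $\|\Pi u\|$ is unbounded on $\{u\in V_i:\ u\perp F,\ \|Su\|\le1\}$.
\end{lemma}
\begin{proof}
Define $B:W_{-i}\to\KK$ by $Bz=PM^*z$. If $Bz=0$, then $PM^*z_j=0$ for all $j$ because $\KK$ is singular. So $z_j\perp W_j$, and therefore $z_j=0$. Thus $B$ is injective. Also $BW_j=PR_j$ is dense in $\KK$ for each $j\ne i$.

The adjoint of $S$ is $S^*(h,z)=M_i(h+Bz)$. It is injective, since $M_i$ and $B$ are injective and $h\perp Bz$. This proves (a).

If (b) fails, there is a constant $C$ with $\|\Pi u\|\le C\|Su\|$ for all $u\in V_i\cap F^\perp$. For $w\in W_i$, the functional $Su\mapsto\ip uw$ is then well defined and bounded on $S(V_i\cap F^\perp)$. By the Riesz theorem, $w-S^*(h,z)\in F$ for some $(h,z)$. Take $w=M_ig$ with $g\in\KK$. Then $g-h-Bz$ lies in $M_i^{-1}F$, which is finite dimensional. Applying $P$ shows that
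\[
\KK=\operatorname{ran}B+P(M_i^{-1}F).
\]
A bounded operator whose range has finite codimension has closed range. Since $B$ is injective with dense range, it is an isomorphism. Each $BW_j$ is therefore closed as well as dense, so $BW_j=\KK$ for all $j\ne i$. There are at least two such $j$, and $\KK\neq\{0\}$. This contradicts the injectivity of $B$.
\end{proof}

For $0<\delta<c$, let $\CC_\delta=\{L'\in\CC:\Sigma-L'\succeq\delta I\}$. This is a compact convex set.

\begin{lemma}\label{lem:step}
Suppose $\KK\ne\{0\}$. For all $x\in V$, $i$ and $\eta>0$, the set
\[
O(x,i,\eta)=\{L'\in\CC_\delta:\ \ip{y-x}{L'(y-x)}<\eta\text{ for some }y\in V_i\}
\]
is open and dense in $\CC_\delta$.
\end{lemma}
\begin{proof}
The set is a union over $y$ of open sets. The operator $L+(c-\delta)\Pi$ lies in $\CC_\delta$. By taking convex combinations with it, we only need to approximate those $\widetilde L\in\CC_\delta$ for which
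\[
A:=\widetilde L-L_{\rm reg}\succeq\lambda\Pi\qquad\text{for some }\lambda>0 .
\]
Note that $A=\Pi A\Pi$, that $A$ is invertible on $W$, and that $(Ay)_{-i}=(MPM^*y)_{-i}$ for $y\in V_i$.

By Lemma \ref{lem:free}(a), choose $y_m\in V_i$ with $Sy_m\to\big((I-P)M^*x,(Ax)_{-i}\big)$. Let $e_1,e_2,\dots$ be a dense sequence in $W_i$. We will choose $u_m\in V_i$ orthogonal to $Ae_1,\dots,Ae_m$ with $\|Su_m\|\le1/m$, and put
\[
t_m=y_m+u_m-x,\qquad w_m=(At_m)_i\in W_i .
\]
For any such choice,
\begin{equation}\label{eq:small}
(I-P)M^*t_m\to0\qquad\text{and}\qquad At_m-w_m\to0
\end{equation}
in norm. For $p\le m$, the number $\ip{w_m}{e_p}=\ip{y_m-x}{Ae_p}$ does not depend on $u_m$. On the other hand,
\[
\|\Pi u_m\|\,\|(Au_m)_i\|\ge\ip{u_m}{Au_m}\ge\lambda\|\Pi u_m\|^2 ,
\]
so Lemma \ref{lem:free}(b) lets us make $\|w_m\|$ as large as we like. Choose $u_m$ so that $w_m\ne0$ and $|\ip{w_m}{e_p}|\le\|w_m\|/m$ for $p\le m$. Then $w_m/\|w_m\|$ tends weakly to zero.

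Let $v_m\in W$ solve $Av_m=w_m$, and define a rank one operator by
\[
\Delta_ms=\frac{\ip{w_m}s}{\ip{v_m}{w_m}}\,w_m .
\]
It acts inside $W_i$. The Cauchy--Schwarz inequality for the form of $A$ gives $0\preceq\Delta_m\preceq A$. Hence $\widetilde L-\Delta_m\in\CC_\delta$. Since $\ip{v_m}{w_m}\ge\|w_m\|^2/\|A\|$, we have $\Delta_m\to0$ in the weak operator topology.

Finally $(A-\Delta_m)v_m=0$ and $A^2\succeq\lambda A$, so
\begin{align*}
\ip{t_m}{(\widetilde L-\Delta_m)t_m}
&=\|(I-P)M^*t_m\|^2+\ip{t_m-v_m}{(A-\Delta_m)(t_m-v_m)}\\
&\le\|(I-P)M^*t_m\|^2+\lambda^{-1}\|At_m-w_m\|^2 .
\end{align*}
This tends to zero by \eqref{eq:small}. Thus $\widetilde L-\Delta_m\in O(x,i,\eta)$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:contain} gives one inclusion. If $\KK=\{0\}$, then $\Pi=0$ and $\CC=\{L\}$, and we are done.

Suppose $\KK\ne\{0\}$, and fix $0<\delta<c$. Intersect the sets $O(x,i,1/m)$ over all $i$, all $m\ge1$ and all $x$ in a countable dense subset of $V$. By Lemma \ref{lem:step} and Baire's theorem, the intersection is dense in $\CC_\delta$. Given $L'$ in it, let $\HH'$ be the closure of the range of $L'^{1/2}$, let $M'$ be the restriction of $L'^{1/2}$ to $\HH'$, and let $\Psi'=\Sigma-L'$. Then $M'M'^*=L'$, and $\Psi'$ is block diagonal with $\Psi'\succeq\delta I$. Since
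\[
\|M'^*y-M'^*x\|^2=\ip{y-x}{L'(y-x)},
\]
the closure of $M'^*V_i$ contains $M'^*x$ for a dense set of $x$. So it is all of $\HH'$, and $(M',\Psi')$ is a model with covariance $\Sigma$.

The union of the sets $\CC_\delta$ is dense in $\CC$, because $(1-\tau)L'+\tau L\in\CC_{\tau c}$ for $L'\in\CC$ and $0<\tau<1$. This proves the other inclusion. Moreover $\Pi\ne0$ by full rank, and $\CC$ contains both $L$ and $L+c\Pi$. So the weighting is not determined.
\end{proof}

The theorem also tells us which features can be discarded, and how large the ambiguity can be.

\begin{corollary}\label{cor}
(a) The directions that are pure noise in every model with covariance $\Sigma$ form the subspace $\ker L\cap W^\perp$.

(b) Suppose that $0$ is the only null direction. Then no nonzero direction is pure noise in every such model, and $\CC$ consists of all $L'$ with $0\preceq L'\preceq\Sigma$ and $\Sigma-L'$ block diagonal. For $x\in V_i$, the signal variances $\ip x{L'x}$ of these models form a dense subset of the interval
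\[
\big[\ip x{\Gamma_ix},\ \ip x{\Sigma x}\big],\qquad \Gamma_i=\Sigma_{i,-i}\Sigma_{-i,-i}^{-1}\Sigma_{-i,i}.
\]
\end{corollary}
\begin{proof}
(a) By Theorem \ref{thm:main}, these directions form the common kernel of the operators in $\CC$. It contains $\ker L\cap W^\perp$ by the definition of $\CC$. It is no larger because $L$ and $L+c\Pi$ lie in $\CC$.

(b) By Lemma \ref{lem:null}, $\HH$ is singular and $M^*$ is injective on each $V_i$. So $L_{\rm reg}=0$ and $W=V$, which gives the first two claims. For $L'\in\CC$ and $y\in V$ with $y_i=0$,
\[
0\le\ip{x-y}{L'(x-y)}\le\ip x{L'x}-2\ip x{\Sigma y}+\ip y{\Sigma y}.
\]
Optimizing over $y$ gives $\ip x{L'x}\ge\ip x{\Gamma_ix}$. The convex set $\CC$ contains $\Sigma$, and also the operator obtained from $\Sigma$ by replacing $\Sigma_{ii}$ with $\Gamma_i$. So the values of $\ip x{L'x}$ on $\CC$ fill exactly the stated interval.
\end{proof}

\begin{remark}
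The lower endpoint is the variance explained by regression on the other views. This is the classical squared multiple correlation bound for communalities \cite{guttman}, which needs no rank assumption. In case (b), knowing that all views have full rank does not improve it. The same holds for every other closed constraint on finitely many entries of $L$.
\end{remark}

Table \ref{tab} computes $L_{\rm reg}$ from the population covariance. Its first round uses the null directions as in \cite{lf}. Each later round does the same after removing the signal already found. Rounds are indexed by ordinals.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|p{9.6cm}|}
\hline
&\textbf{Algorithm: Optimal Weighting by Repeated CCA}\\
\hline
Step 1& Start with $L^{(0)}=0$. Given $L^{(\alpha)}$, the residual $A=L-L^{(\alpha)}$ has known blocks $A_{jl}=\Sigma_{jl}-L^{(\alpha)}_{jl}$ for $j\ne l$.\\
\hline
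Step 2& Find all null directions $z$ of these blocks. Let $\EE$ be the linear span of all their components $z_j$.\\
\hline
Step 3& Compute $A$ on $\EE$ from $Az_j=\sum_{l\ne j}(A_{lj}z_j-A_{jl}z_l)$.\\
\hline
Step 4& Define $L^{(\alpha+1)}$ by\newline $\ip x{L^{(\alpha+1)}x}=\ip x{L^{(\alpha)}x}+\sup_{e\in\EE}\big(2\ip x{Ae}-\ip e{Ae}\big)$.\\
\hline
Step 5& Repeat until $L^{(\alpha+1)}=L^{(\alpha)}$, taking increasing limits at limit ordinals.\\
\hline
Step 6& If the off-diagonal blocks of the residual are all zero, output $\Sigma^{-1}L^{(\alpha)}$. Otherwise the weighting is not determined.\\
\hline
\end{tabular}
\end{center}
\caption{Recovering the optimal weighting whenever it is determined}\label{tab}
\end{table}

\begin{lemma}\label{lem:alg}
The algorithm stops at a countable ordinal with $L^{(\alpha)}=L_{\rm reg}$, and Step 6 is correct. If some $R_j\cap R_l$ with $j\ne l$ is dense in $\HH$, then $L^{(1)}=L$ and the weighting is determined.
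\end{lemma}
\begin{proof}
We show by induction that $L^{(\alpha)}=MP_{\HH_\alpha}M^*$ for increasing closed subspaces $\HH_\alpha\subseteq\KK^\perp$, starting from $\HH_0=\{0\}$. Let $Q=I-P_{\HH_\alpha}$, so that $A=MQM^*$. Apply Lemma \ref{lem:null} to the restriction of $M$ to $\HH_\alpha^\perp$. It shows that Step 2 finds the vectors $z$ with a zero component and $QM^*z=0$, and it justifies Step 3. The supremum in Step 4 is the squared norm of the projection of $M^*x$ onto $\overline{QM^*\EE}$. So we may take
\begin{equation}\label{eq:next}
\HH_{\alpha+1}=\HH_\alpha\oplus\overline{QM^*\EE}.
\end{equation}
Since $PQ=P$, each $z$ in Step 2 has $PM^*z=0$. Singularity gives $PQM^*z_j=0$, so $\HH_{\alpha+1}\subseteq\KK^\perp$. At a limit ordinal take the closure of the union.

As $\HH$ is separable, the chain becomes constant at a countable ordinal. As $M$ is injective, $L^{(\alpha+1)}=L^{(\alpha)}$ holds exactly when $QM^*\EE=\{0\}$. This says that $\HH_\alpha^\perp$ is singular, and then $\HH_\alpha^\perp=\KK$. The final residual blocks are $M_jPM_l^*$. By full rank they vanish exactly when $P=0$.

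Finally, every $h\in R_j\cap R_l$ is $M^*z_j$ for a null direction $z=z_j+z_l$. So $\HH_1$ contains $R_j\cap R_l$, which proves the last claim.
\end{proof}

\section{Examples}
We now apply the theorem to four families of models. The first two illustrate the criterion. The third concerns the number of rounds, and the fourth concerns learning from samples. In the first three we take $\Psi=I$.

\subsection{Disjoint Windows}
For $p=0,1,2,\dots$ define $T_p:L^2(\R)\to L^2[0,1]$ by
\[
(T_ph)(s)=\int e^{-(s+2p-t)^2}h(t)\,dt .
\]
Convolution with a Gaussian is bounded and injective on $L^2(\R)$, and its values are analytic functions. Hence each $T_p$ is injective. Since the windows $[2p,2p+1]$ are disjoint, we also have that
\begin{equation}\label{eq:window}
(x_p)_{p\ge0}\mapsto\sum_pT_p^*x_p\quad\text{is bounded and injective on }\bigoplus_pL^2[0,1].
\end{equation}

With $M_i=T_i$ for $i=1,\dots,n$, there is no nonzero null direction. So Corollary \ref{cor}(b) applies for any number of views. In particular $\CC$ contains the operators $L'$ for which $\Sigma-L'$ equals $\tau_iI$ on $V_i$, for arbitrary $\tau_i\in[0,1]$. Approximating these by Theorem \ref{thm:main} proves the claim in Example \ref{ex:window}. The competing models are only required to satisfy Assumptions 1--3, and need not be stationary.

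The ambiguity also affects dimension reduction. Take $M_1=T_1$, $M_2=T_2$ and $M_3=T_1+T_2$. The third view has full rank, because an analytic $f\in L^2(\R)$ with $f(s+2)+f(s+4)=0$ on an interval has periodic absolute value and so vanishes. By \eqref{eq:window}, the noise directions are $\ker L=\{(x,x,-x)\}$. No nonzero vector of this form has a zero component. So Corollary \ref{cor}(b) applies again, and none of these noise directions can safely be discarded.

\subsection{A Sharp Threshold}
Let $\HH=V_j=L^2(\R;\mathbb{C})$, regarded as a real Hilbert space, and write $\hat g(\omega)=\int g(t)e^{-\mathrm{i}\omega t}dt$. The fractional Fourier transforms $\mathcal{F}_\phi$ form a unitary group. For $\sin\phi\ne0$ they satisfy
\[
|\mathcal{F}_\phi f(u)|=\frac{|\hat g(u/\sin\phi)|}{\sqrt{2\pi|\sin\phi|}},\qquad g(t)=e^{\mathrm{i}t^2\cot\phi/2}f(t).
\]
For $a>0$, consider three views that look through a Gaussian window along three equally spaced directions of the time-frequency plane:
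\[
(M_jf)(t)=e^{-at^2}(\mathcal{F}_{j\pi/3}f)(t),\qquad j=1,2,3 .
\]
All three have full rank for every $a$.

\begin{corollary}
The optimal weighting of these views is determined if and only if $a<1/\sqrt3$. Below the threshold one round suffices. At and above it, Corollary \ref{cor}(b) applies.
\end{corollary}
\begin{proof}
We have $R_j=\{f:e^{at^2}\mathcal{F}_{j\pi/3}f\in L^2\}$. For $j<l$ put $\phi=(l-j)\pi/3$, so that $\sin^2\phi=3/4$. The unitary map $f\mapsto g=e^{\mathrm{i}t^2\cot\phi/2}\mathcal{F}_{j\pi/3}f$ takes $R_j\cap R_l$ onto
\[
\{g:\ e^{at^2}g\in L^2,\ e^{b\omega^2}\hat g\in L^2\},\qquad b=3a/4 .
\]
The Cowling--Price form of Hardy's uncertainty principle \cite{cp} states that this space is $\{0\}$ when $ab\ge1/4$, that is, when $a\ge1/\sqrt3$. Since each $M_j^*$ is injective, $0$ is then the only null direction.

If $a<1/\sqrt3$, choose $d$ with $a<d<1/(4b)$. The space contains every polynomial multiple of $e^{-dt^2}$, so it is dense, and Lemma \ref{lem:alg} applies.
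\end{proof}

\subsection{The Number of Rounds}
In the examples so far, the first round finds all of the signal or none of it. In general the repetition in Table \ref{tab} is needed.

\begin{theorem}\label{thm:rounds}
For every countable ordinal $\alpha\ge1$ there is a three view model whose weighting is determined, and for which $\alpha$ is the least ordinal with $L^{(\alpha)}=L$.
\end{theorem}
\begin{proof}
Let $\HH=\bigoplus_{\gamma<\alpha}L^2(\R)$ and $V_i=\bigoplus_{\gamma<\alpha}L^2[0,1]$. Choose distinct positive integers $p(i,\beta)$ for $i\le3$ and $\beta<\alpha$, and numbers $\kappa_\gamma>0$ with $\sum_\gamma\kappa_\gamma^2<\infty$. Define
\[
(M^*z)_\gamma=\kappa_\gamma\Big(T_0^*(z_{1,\gamma}+z_{2,\gamma}+z_{3,\gamma})+\sum_{i=1}^3\sum_{\gamma<\beta<\alpha}T^*_{p(i,\beta)}z_{i,\beta}\Big).
\]
This operator is bounded by \eqref{eq:window}. If $h\ne0$ and $\beta$ is the least index with $h_\beta\ne0$, then $(M_ih)_\beta=\kappa_\beta T_0h_\beta\ne0$. So every view has full rank.

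We claim that the space $\HH_\gamma$ of Lemma \ref{lem:alg} is the sum of the summands of $\HH$ with index below $\gamma$. This holds for $\gamma=0$ and passes to limit ordinals. Suppose it holds for some $\gamma<\alpha$. Then $QM^*z=0$ means that the coordinates of $M^*z$ with index at least $\gamma$ vanish. By \eqref{eq:window}, coordinate $\gamma$ vanishes exactly when
\[
z_{1,\gamma}+z_{2,\gamma}+z_{3,\gamma}=0\qquad\text{and}\qquad z_{i,\beta}=0\ \text{ for all $i$ and all }\beta>\gamma ,
\]
and then the later coordinates vanish too. For such $z$, the vector $QM^*z_j$ is $\kappa_\gamma T_0^*z_{j,\gamma}$, placed in summand $\gamma$. We may take $z_3=0$ and $z_{1,\gamma}=-z_{2,\gamma}$ arbitrary, and $T_0^*$ has dense range. So \eqref{eq:next} adds exactly summand $\gamma$. This proves the claim, and hence the theorem.
\end{proof}

\subsection{Learning from Samples}
Lu and Foster observe in simulations that their estimated weighting approaches the optimal one as the unlabeled sample grows. In infinite dimensions no method has this property on all models whose weighting is determined. Here one observation is the sequence of values of $X$ on a fixed orthonormal basis of $V$. An estimator $\hat w_N$ is a measurable $V$-valued function of $N$ independent observations.

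\begin{theorem}\label{thm:learn}
There are a feature $x$ and a family of three view models on the same space $V$, each with $R_1\cap R_2\cap R_3$ dense, with the following property. For every sequence of estimators $\hat w_N$ of the optimal weights $\Sigma^{-1}Lx$, there is a model in the family under which the excess square loss of $\hat w_N$ does not tend to zero in probability.
\end{theorem}

By Lemma \ref{lem:alg}, every model in the family is determined after one round. The bad model is fixed and does not depend on $N$.

\begin{proof}
The family is indexed by the convex set
\[
\Theta=\{\varepsilon=(\varepsilon_1,\varepsilon_2,\dots):\ \varepsilon_1=\tfrac12,\ \ 0\le\varepsilon_{t+1}\le\varepsilon_t/2\},
\]
which is compact and metrizable in the product topology. View $i$ has an orthonormal basis $\{\rho_{i,t},r_{i,t},r'_{i,t}:t\ge1\}$, and view 1 has one further basis vector $x$. We define the hidden space and $M^*$ separately for each $t$.
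\begin{itemize}
\item If $\varepsilon_{t+1}>0$, add orthonormal hidden vectors $f_t,f'_t$. With $s_t=(\varepsilon_t^2-\varepsilon_t^4)^{1/2}$, put
\begin{gather*}
M^*\rho_{1,t}=\varepsilon_t^3f_t,\qquad M^*\rho_{2,t}=\varepsilon_tf_t+s_tf'_t,\qquad M^*\rho_{3,t}=\varepsilon_tf_t-s_tf'_t,\\
M^*r_{i,t}=\varepsilon_{t+1}f_t,\qquad M^*r'_{i,t}=\varepsilon_{t+1}f'_t .
\end{gather*}
\item If $\varepsilon_t>0=\varepsilon_{t+1}$, add one hidden unit vector $g$. Put $M^*\rho_{i,t}=\varepsilon_t^2g$ and $M^*r_{i,t}=M^*r'_{i,t}=0$.
\item If $\varepsilon_t=0$, send all basis vectors with index $t$ to zero.
\end{itemize}
The added vectors form an orthonormal basis of $\HH$. Finally put
\[
M^*x=g+\sum_{t:\,\varepsilon_{t+1}>0}\varepsilon_tf_t,
\]
where $g$ is omitted if all $\varepsilon_t$ are positive.

Every hidden basis vector lies in $R_1\cap R_2\cap R_3$. We have $\sum_t\varepsilon_t^2\le1/3$, and the basis vectors with index $t$ contribute at most $6\varepsilon_t^2$ to the squared Hilbert--Schmidt norm of $M^*$. So $\|M\|^2\le4/3+2<4$. Taking $\Psi_{ii}=5I-L_{ii}\succeq I$ gives a model. Its covariance $\Sigma_\varepsilon\succeq I$ has diagonal blocks $5I$. Moreover,
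\begin{equation}\label{eq:jump}
\ip x{Lx}\ge1\ \text{ if $\varepsilon$ has finite support},\qquad \ip x{Lx}\le\tfrac13\ \text{ otherwise}.
\end{equation}
Both cases are dense in $\Theta$. For the first, truncate a sequence. For the second, take a convex combination with $(2^{-t})_{t\ge1}$.

Next we show that the distribution of the data depends continuously on $\varepsilon$. In all three cases,
\[
\ip x{L\rho_{j,t}}=\varepsilon_t^2\quad(j=2,3),\qquad \ip{\rho_{i,t}}{L\rho_{j,t}}=\varepsilon_t^4\quad(i\ne j).
\]
In the first case, every entry of $L$ involving $r_{i,t}$ or $r'_{i,t}$ has a factor $\varepsilon_{t+1}$. So the same formula holds in the other two cases, where the entry is zero. Entries linking different indices $t$ vanish. Thus all entries of $\Sigma_\varepsilon-5I$ are continuous in $\varepsilon$. Only a bounded number of those with index $t$ can be nonzero, and they are at most $2^{-t}$ in absolute value. Hence $\Sigma_\varepsilon-5I$ is continuous in the Hilbert--Schmidt norm.

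For finite covariance matrices $A,B\succeq I$, the two Kullback--Leibler divergences between $N(0,A)$ and $N(0,B)$ add up to
\[
\tfrac12\operatorname{tr}\big(A^{-1}(B-A)B^{-1}(B-A)\big)\le\tfrac12\|A-B\|_{\rm HS}^2 .
\]
Apply this and Pinsker's inequality to the first $m$ coordinates, and let $m\to\infty$. The total variation distance between the laws of $N$ observations under $\varepsilon$ and $\varepsilon'$ is then at most $\sqrt N\,\|\Sigma_\varepsilon-\Sigma_{\varepsilon'}\|_{\rm HS}$.

Let $\chi:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[1,\infty)$. By the total variation bound and bounded convergence, the function
\[
q_N(\varepsilon)=\mathbb{E}_\varepsilon\,\chi\big(\ip{\Sigma_\varepsilon x}{\hat w_N}\big)
\]
is continuous on $\Theta$. Suppose that the excess loss tends to zero in probability for every $\varepsilon$. It is at least $\|\hat w_N-\Sigma_\varepsilon^{-1}Lx\|^2$, so $\ip{\Sigma_\varepsilon x}{\hat w_N}\to\ip x{Lx}$ in probability. By \eqref{eq:jump}, $q_N$ converges pointwise to the indicator function of the finitely supported sequences. This function is discontinuous everywhere. But by Baire's theorem, a pointwise limit of continuous functions on a compact metric space has a point of continuity. This is a contradiction.
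\end{proof}

\section{Summary}
With a low dimensional hidden state, three full rank views always determine the optimal weighting. In general, three or more views determine it exactly when the hidden space has no nonzero singular subspace. Repeated CCA recovers the signal from the orthogonal complement of the largest singular subspace. On the features that see the singular part, positivity is the only remaining constraint, up to weak closure. A finite dimensional hidden state excludes singular subspaces and makes one round of CCA enough. Without it any countable number of rounds can be needed, and even one round does not guarantee that the weighting can be learned. We have not characterized the classes of infinite dimensional models that admit a consistent estimator.

\begin{thebibliography}{99}
\bibitem{ar} T.~W. Anderson and H.~Rubin. Statistical inference in factor analysis. In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume 5, pages 111--150, 1956.

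\bibitem{ando} T.~Ando. Lebesgue-type decomposition of positive operators. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 38:253--260, 1976.

\bibitem{cp} M.~Cowling and J.~F. Price. Generalisations of Heisenberg's inequality. In \emph{Harmonic Analysis}, Lecture Notes in Mathematics 992, pages 443--449. Springer, 1983.

\bibitem{dm} B.~Dacorogna and P.~Marcellini. \emph{Implicit Partial Differential Equations}. Birkh\"auser, 1999.

\bibitem{dembo} A.~Dembo and Y.~Peres. A topological criterion for hypothesis testing. \emph{Annals of Statistics}, 22:106--117, 1994.

\bibitem{dp} M.-H. Descary and V.~M. Panaretos. Functional data analysis by matrix completion. \emph{Annals of Statistics}, 47:1--38, 2019.

\bibitem{fw} P.~A. Fillmore and J.~P. Williams. On operator ranges. \emph{Advances in Mathematics}, 7:254--281, 1971.

\bibitem{fkz} D.~P. Foster, S.~M. Kakade, and T.~Zhang. Multi-view dimensionality reduction via canonical correlation analysis. Technical report, TTI-Chicago, 2008.

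\bibitem{guttman} L.~Guttman. ``Best possible'' systematic estimates of communalities. \emph{Psychometrika}, 21:273--285, 1956.

\bibitem{hs} Y.~Hu and S.~M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76:195--216, 2008.

\bibitem{lcs} L.~Le Cam and L.~Schwartz. A necessary and sufficient condition for the existence of consistent estimates. \emph{Annals of Mathematical Statistics}, 31:140--150, 1960.

\bibitem{lf} Y.~Lu and D.~P. Foster. Optimal weighting of multi-view data with low dimensional hidden states. arXiv:1209.5477, 2012.

\bibitem{miao} W.~Miao, Z.~Geng, and E.~J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.

\bibitem{simon} B.~Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. \emph{Journal of Functional Analysis}, 28:377--385, 1978.

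\bibitem{song} L.~Song, A.~Anandkumar, B.~Dai, and B.~Xie. Nonparametric estimation of multi-view latent variable models. arXiv:1311.3287, 2013.

\bibitem{stanton} G.~Stanton, D.~Ram\'irez, I.~Santamaria, L.~Scharf, and H.~Wang. Multi-channel factor analysis: identifiability and asymptotics. arXiv:2407.18896, 2024.
\end{thebibliography}
\end{document}
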